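# Near-Optimal Leakage Bounds for Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of an unknown zero-sum game the players must learn in order to reach its equilibrium. We count the real parameters of the $n\times n$ payoff matrix that a player's observations determine exactly. Under multiplicative weights, optimistic or not, each player learns all $n^2$ of them. We show that, in almost every game, every convergent protocol leaks a total of at least $2n+(s-1)(n-s)$ parameters to the two players, where $s$ is the size of the equilibrium supports. The first term accounts for the equilibrium itself. The second is about $n^2/4$ when $s=n/2$, and is $\Omega(n^2)$ with high probability in a random game. The bound allows private randomness, side communication and arbitrarily slow convergence. It is tight up to $O(n)$, for any division of the leakage between the players. The matching protocol has average regret $O\left(\frac{\ln n}{T}\right)$ in self-play and $O\left(\sqrt{\frac{\ln n}{T}}\right)$ against an adversary.

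JEL classification: C72, C73, D83

## 1. Introduction

Von Neumann's minimax theorem [23] tells the players of a zero-sum game what to do if they know the payoff matrix. No-regret learning shows that they need not know it in advance. If each player adapts to the payoffs of his own strategies with a no-regret algorithm, their average strategies converge to equilibrium [7].

The speed of this process is now well understood. Daskalakis, Deckelbaum and Kim [6] gave the first no-regret algorithm that converges at rate nearly $1/T$ when both players use it. Optimistic multiplicative weights achieves $O(\frac{\ln n}{T})$ [17, 21], and Tsuchiya [22] showed that no deterministic dynamics have smaller regret, up to a constant factor. The number of rounds needed to compute an approximate equilibrium deterministically is also known up to logarithmic factors [12, 13].

Part of the appeal of such dynamics is that the players seem to find the equilibrium without finding the game. To exclude protocols that reconstruct the matrix and then solve it, the *strongly-uncoupled* model of [6] lets each player store only a constant number of vectors. The authors point out that they have no information-theoretic guarantee against reconstruction. Their restriction concerns what a player remembers, and it leaves open what his observations reveal. *Can two players reach the equilibrium of an unknown game without revealing the game to themselves? If not, how much of it must they reveal?*

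Consider an $n\times n$ game $(-A,A)$ in which the row player observes $Ay_t$ and the column player observes $A^{\mathrm T}x_t$ in round $t$. We define the *leakage* $K_R$ to the row player as $n^2$ minus the dimension of his posterior on $A$ given everything he ever observes. We define $K_C$ likewise (see Section 2.2). Thus leakage counts the parameters of $A$ that a player learns to unlimited precision.

Almost every game has a unique equilibrium $(x^*,y^*)$, whose two supports have a common size $s$. A row player who is simply placed at this equilibrium knows $x^*$ and $Ay^*$. These amount to $(s-1)+(n-s+1)=n$ parameters, so the ideal is $K_R=K_C=n$. Multiplicative weights is at the opposite extreme, with $K_R=K_C=n^2$ (Proposition 5). Much of this leakage can be avoided without slowing convergence.

**Theorem 1.** *For every $n\ge2$ and $\alpha\in[0,1]$ there is a randomized protocol,* NoRegretMasked$(\alpha)$, *with the following properties for games $A\in[-1,1]^{n\times n}$. A player who follows it has average regret $O\left(\sqrt{\frac{\ln n}{T}}\right)$ for all $T$, whatever his opponent does. If both players follow it, each has average regret $O\left(\frac{\ln n}{T}\right)$ for all $T$. In that case, for almost every game and with probability one,*
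$$K_R\le(1-\alpha)(s-1)(n-s)+4n,\qquad K_C\le\alpha(s-1)(n-s)+4n.$$

One might hope to remove the quadratic term with more noise, or by converging more slowly. Our main result is that this is impossible.

**Theorem 2.** *Consider any protocol for games in $[-1,1]^{n\times n}$ whose average strategies converge to equilibrium. It may use private randomness, side communication, and unlimited storage and computation. For almost every game and with probability one, $K_R\ge n$, $K_C\ge n$, and*
$$K_R+K_C\ \ge\ 2n+(s-1)(n-s).$$
*In particular, if the entries of $A$ are independent and uniform, then $K_R+K_C\ge0.09\,n^2$ with probability $1-2^{-\Omega(n)}$.*

The two theorems determine the trade-off between $K_R$ and $K_C$ up to an additive $O(n)$. Games with a pure or a completely mixed equilibrium can be solved with linear leakage. Games in which half of the strategies are used force a leakage of about a quarter of the matrix. Theorem 2 applies to every pair of no-regret algorithms, including that of [6]. A storage restriction can therefore make the players discard this information, but no protocol can withhold it from them.

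We regard Theorem 1 mainly as a proof that Theorem 2 is tight. Its players know $n$ and observe only their own payoff vectors. However, they do not obey the storage restriction of [6], and we make no claim about their running time. They also learn every entry of $A$ to a finite precision, which our measure does not count.

*Future work.* Can the leakage of Theorem 1 be attained with a constant number of stored vectors? How many bits must be leaked by the time the duality gap reaches $\epsilon$? For rectangular games, we obtain a lower bound when the player with more strategies knows the linear dependencies among them (Remark 11). We do not know whether this assumption is needed.

*Structure.* Section 2 gives the model, related work and an outline of the approach. Section 3 treats multiplicative weights. Sections 4 and 5 prove Theorem 1. Section 6 gives the proof of Theorem 2, and Section 7 supplies its technical lemmas.

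## 2. Game Dynamics, Leakage, and Outline of the Approach

### 2.1. Protocols and Regular Games.

The row player chooses $x$ in the simplex $\Delta_n$ to minimize $x^{\mathrm T}Ay$, and the column player chooses $y\in\Delta_n$ to maximize it. The row player's total regret after $T$ rounds is $\max_x\sum_{t\le T}(x_t-x)^{\mathrm T}Ay_t$. The column player's is defined symmetrically.

In a *protocol*, the players hold independent random seeds $\omega_R,\omega_C\in[0,1]$. In each round a player chooses a strategy and a real-valued side message, as Borel functions of his seed and his past observations. He then observes his payoff vector and his opponent's message. (Side messages only strengthen the lower bound; our protocol does not use them.) The *view* $V_R$ of the row player consists of his seed and his entire sequence of observations, and $V_C$ is defined likewise.

We draw $A$ uniformly from $[-1,1]^{n\times n}$, independently of the seeds. Thus "almost surely" means for almost every game and with probability one. A protocol *converges* if the duality gap of the average strategies tends to $0$ in probability.

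A real matrix $A$ is *regular with supports* $(I,J)$, where $|I|=|J|=s$, if the following hold:

- $A$ and its submatrix $A_{IJ}$ are invertible, and the value $v$ of the game is nonzero.
- Some equilibrium $(x^*,y^*)$ has supports exactly $I$ and $J$, with $(Ay^*)_i>v$ for $i\notin I$ and $(A^{\mathrm T}x^*)_j<v$ for $j\notin J$.

By complementary slackness this equilibrium is unique, and $x^*_I=vA_{IJ}^{-\mathrm T}\mathbf 1$, $y^*_J=vA_{IJ}^{-1}\mathbf 1$. The regular matrices with given supports form an open set. Almost every matrix is regular: every game has an equilibrium given by Cramer's rule on a square submatrix [20], and each failure of regularity then imposes a nontrivial polynomial equation on $A$.

**Lemma 3.** *If $A$ is regular, the form $(u,w)\mapsto u^{\mathrm T}A_{IJ}w$ is nondegenerate on $\{u:\mathbf 1^{\mathrm T}u=0\}\times\{w:\mathbf 1^{\mathrm T}w=0\}$.*

*Proof.* If $u$ annihilates every such $w$, then $A_{IJ}^{\mathrm T}u$ is a multiple of $\mathbf 1$. Hence $u$ is a multiple of $x_I^*$. Since its entries sum to zero, $u=0$. The two spaces have the same dimension. □

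### 2.2. Measuring Leakage.

The *local dimension* of a finite Borel measure $\mu$ on $\mathbb R^N$ at a point $z$ is
$$\dim_z\mu=\limsup_{\delta\to0}\frac{\ln\mu(\{z':\|z'-z\|\le\delta\})}{\ln\delta}.$$
For a random vector $Z$ and an observation $V$, let $\dim(Z\mid V)$ be the local dimension of the conditional law of $Z$ given $V$, at the realized value of $Z$. This is a pointwise form of Rényi's information dimension [18]. We set
$$K_R=n^2-\dim(A\mid V_R),\qquad K_C=n^2-\dim(A\mid V_C).$$
These are functions of $A$ and the seeds. Before play, a player assigns probability about $\delta^{n^2}$ to the matrices within $\delta$ of the true one. With leakage $K$, he ends up assigning them probability at least $\delta^{n^2-K+o(1)}$.

We use the following standard facts. Part (a) shows that any other prior with a density gives the same leakage.

**Lemma 4.**

(a) *If $\nu\ll\mu$, then $\dim_z\nu=\dim_z\mu$ for $\nu$-almost every $z$. Consequently, if $\mathbb P'\ll\mathbb P$, then $\dim(Z\mid V)$ is $\mathbb P'$-almost surely the same under both laws.*

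(b) *$\dim(Z\mid V)$ is unchanged if we append to $V$ a variable that is independent of $Z$ given $V$. It is also unchanged if we apply to $Z$ a diffeomorphism between open sets that depends only on $V$.*

(c) *If a Borel set $E$ is covered by countably many Lipschitz images of subsets of $\mathbb R^k$, then $\dim_z\mu\le k$ for $\mu$-almost every $z\in E$.*

(d) *If $Z$ has a density on $\mathbb R^N$ and $\varphi:\mathbb R^N\to\mathbb R^k$ is semialgebraic, then $\dim(Z\mid\varphi(Z))\ge N-k$ almost surely.*

*Proof.* (a) By the differentiation theorem for Radon measures [15, Chapter 2], the ratio of the masses of a shrinking ball around $z$ tends to $\frac{d\nu}{d\mu}(z)\in(0,\infty)$, for $\nu$-almost every $z$. By Bayes' formula, conditional laws under $\mathbb P'$ are absolutely continuous with respect to those under $\mathbb P$.

(b) The first operation preserves the conditional law. The second is locally bi-Lipschitz.

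(c) We may assume that $E$ lies in one Lipschitz image of a bounded set. It is then covered by $O(2^{jk})$ sets of diameter $2^{-j}$. So the points of $E$ whose ball of radius $2^{-j}$ has mass below $2^{-jk}j^{-2}$ have total mass $O(j^{-2})$. Apply the Borel–Cantelli lemma.

(d) A semialgebraic map is smooth and of locally constant rank on an open set of full measure [3]. Cover that set by countably many charts, in each of which $\varphi$ is an injective function of the first $k'\le k$ coordinates. By (a) and (b) we may condition on one chart and use its coordinates. Given $\varphi(Z)$, the other $N-k'$ coordinates have a density, so the local dimension is $N-k'$. □

*Comparison with the literature:* Lower bounds for learning in games usually count rounds, queries or bits sent [5, 8, 9, 13, 22]. In particular, Hadiji et al. [8] count the first-order queries needed to find an equilibrium and to recover the matrix. Such bounds do not say what one player learns, since he sees $Ay_t$ without knowing $y_t$.

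Measuring information by dimension goes back to the theory of message spaces [16]. Saari and Simon [19] and Jordan [11] showed that smooth adjustment processes can need more information to reach an equilibrium than is needed to verify it. Abelson [1] bounded the number of real messages in a smooth finite protocol by the rank of the mixed Hessian of the function computed. We also use the rank of a mixed Hessian. In our case the function is a log-Jacobian, and the protocol is randomized, infinite and merely measurable.

Kushilevitz [14] characterized the functions of finite inputs that two parties can compute with perfect privacy. Like that work, we rely on the rectangle property of communication. To our knowledge, the leakage of equilibrium dynamics in an unknown zero-sum game has not been determined before.

### 2.3. Outline of our Approach.

- In Section 4, the players rewrite the game in secret random bases. They identify the supports with finitely many bits, and then solve the equilibrium equations by exchanging about $(s-1)(n-s)$ real numbers.

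- In Section 5, we run this exchange inside small perturbations of optimistic multiplicative weights, so that it adds only a constant to the regret.

- In Section 6, we factor $A=PQ$ and give one factor to each player. This changes neither player's leakage, and it turns any protocol into a conversation between two parties.

- A conversation keeps independent inputs independent. Conditioning on the equilibrium, on the other hand, correlates them through a Jacobian. Since the conversation determines the equilibrium, this Jacobian must factor on the final posterior. Section 7 computes how many dimensions this costs.

A planar example illustrates the last step. Suppose that two parties hold independent random lines $z_1=az_2+a'$ and $z_2=bz_1+b'$, with $|a|,|b|<1$. Given the intersection point, the density of the slopes contains the factor $1-ab$. This factor has product form on a rectangle only if one side of the rectangle is a single point. So a conversation that locates the intersection exactly also reveals one of the slopes.

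## 3. Multiplicative Weights Leaks the Whole Game

Fix step sizes $\eta_t>0$ with $t\eta_t\to\infty$, and $\kappa\in\{0,1\}$. With $x_0=y_0=0$, let
$$x_t\propto\exp\Big(-\eta_tA\Big(\sum_{r<t}y_r+\kappa y_{t-1}\Big)\Big),\qquad y_t\propto\exp\Big(\eta_tA^{\mathrm T}\Big(\sum_{r<t}x_r+\kappa x_{t-1}\Big)\Big).$$
This is the multiplicative weights update (MWU) algorithm for $\kappa=0$, and its optimistic variant for $\kappa=1$.

**Proposition 5.** *Under these dynamics, $K_R=K_C=n^2$ almost surely. Indeed, outside a null set of games, finitely many observations of either player determine $A$ up to countably many possibilities.*

*Proof.* By symmetry we consider only the row player. The map $\Phi_T(A)=(Ay_1,\dots,Ay_T)$ is real analytic on $\mathbb R^{n\times n}$. We first find one matrix at which its derivative is injective for some $T$.

Let $A^\circ$ have columns $\gamma_1\mathbf 1,\dots,\gamma_n\mathbf 1$, with $\gamma_1>\dots>\gamma_n$. In this game $x_t$ is always uniform and $y_{t,j}\propto e^{\tau_t\gamma_j}$, where $\tau_t\to\infty$. Put $\bar\gamma_t=\sum_jy_{t,j}\gamma_j$.

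Suppose that a direction $\dot A$ lies in the kernel of $D\Phi_T(A^\circ)$ for every $T$. Let $\dot a_j$ be its $j$-th column, and let $m_j$ be the mean of the entries of $\dot a_j$. Each $x_t$ is a smooth function of the row player's earlier observations, so its derivative in direction $\dot A$ vanishes. Differentiating $Ay_t$ therefore gives
$$\sum_jy_{t,j}\big(\dot a_j+\tau_t(\gamma_j-\bar\gamma_t)m_j\mathbf 1\big)=0\quad\text{for all }t.$$
Suppose that $\dot A\ne0$, and let $j$ be the first index with $\dot a_j\ne0$. After division by $y_{t,j}$, the later terms vanish exponentially in $\tau_t$. Hence
$$\dot a_j+\tau_t(\gamma_j-\bar\gamma_t)m_j\mathbf 1\to0.$$
If $j=1$, then $\tau_t(\gamma_j-\bar\gamma_t)\to0$. If $j>1$, this coefficient tends to $-\infty$, which forces $m_j=0$. In both cases $\dot a_j=0$, a contradiction.

The kernels decrease with $T$, so $D\Phi_T(A^\circ)$ is injective for some $T$. A nonzero analytic minor vanishes only on a null set, so $\Phi_T$ is locally injective on an open set of full measure. Every fiber meets that set in countably many points. The posterior is therefore carried by a countable set, and has dimension $0$. □

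## 4. The MaskedExchange Routine

We first ignore regret and describe a routine that finds the exact equilibrium of a regular game. In each step, each player submits a strategy, called a *probe*, and observes the payoff vector of his opponent's probe. Masking by random matrices is a standard tool in secure computation [2].

### 4.1. Masking the Game.

Each player submits $n$ independent uniformly random points of $\Delta_n$. Let $X$ and $Y$ be the matrices with these probes as columns. The row player knows $X$ and $AY$, and the column player knows $Y$ and $A^{\mathrm T}X$. Both can therefore compute
$$B=X^{\mathrm T}AY.$$
If $B$ is singular, they abandon the routine. Otherwise $A=X^{-\mathrm T}BY^{-1}$.

The players can now communicate. To send $\theta\in[0,1]$, the column player submits $(1-\theta)Ye_1+\theta Ye_2$. The row player knows the distinct vectors $AYe_1$ and $AYe_2$, so his observation is equivalent to $\theta$. Messages in the other direction are symmetric. Integers and real numbers are encoded by fixed Borel injections into $[0,1]$, and a player with nothing to say sends $0$.

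### 4.2. Finding the Supports.

For $k=1,2,\dots$, the players exchange the entries of $X$ and $Y$ rounded to multiples of $2^{-k}$, encoded as integers. They stop when there are supports $(I,J)$ with the following property: all $X',Y'$ consistent with these roundings are invertible, and $X'^{-\mathrm T}BY'^{-1}$ is regular with supports $(I,J)$.

Both players can evaluate this test. If it succeeds, then $A$ is regular with supports $(I,J)$. If $A$ is regular, it succeeds for some finite $k$, by openness.

### 4.3. Solving the Equilibrium Equations.

Use the coordinates $\xi=X^{-1}x$ and $\zeta=Y^{-1}y$, in which the payoff is $\xi^{\mathrm T}B\zeta$. They range over the hyperplane $H=\{z:\mathbf 1^{\mathrm T}z=1\}$, whose direction space we call $H_0$. In this subsection, $u\perp w$ means $u^{\mathrm T}Bw=0$.

The row player knows the affine hull $\mathsf U$ of $\{X^{-1}e_i:i\in I\}$. The column player knows the affine hull $\mathsf W$ of $\{Y^{-1}e_j:j\in J\}$. Their direction spaces $\mathsf U_0,\mathsf W_0\subseteq H_0$ have dimension $s-1$, and are paired nondegenerately by Lemma 3. Hence $\zeta^*=Y^{-1}y^*$ is the unique point of $\mathsf W$ with $\mathsf U_0\perp\zeta^*$. Likewise, $\xi^*=X^{-1}x^*$ is the unique point of $\mathsf U$ with $\xi^*\perp\mathsf W_0$.

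Recall that an $a$-dimensional subspace of a commonly known $N$-dimensional space is specified by a set of pivot positions and at most $a(N-a)$ real numbers. Pivot positions are sent as integers. Let $r=\lfloor\alpha(s-1)\rfloor$. All choices below are made by Gaussian elimination with a fixed pivoting rule.

1. The row player computes the reduced echelon basis of $\mathsf U_0$ in a fixed basis of $H_0$. Each basis vector has $n-s$ non-pivot entries. He sends the first $r$ vectors, using $r(n-s)$ reals. Let $\mathsf U_1$ be their span.

2. The column player sends $\mathsf W_1=\{w\in\mathsf W_0:\mathsf U_1\perp w\}$. This is an $(s-1-r)$-dimensional subspace of the commonly known $(n-1-r)$-dimensional space $\{w\in H_0:\mathsf U_1\perp w\}$, so it takes $(s-1-r)(n-s)$ reals. He also sends a point $\zeta^\circ\in\mathsf W$ with $\mathsf U_1\perp\zeta^\circ$.

3. Since $\zeta^*-\zeta^\circ\in\mathsf W_1$, the row player finds $\zeta^*$ as the unique point of $\zeta^\circ+\mathsf W_1$ with $\mathsf U_0\perp\zeta^*$. He sends $\zeta^*$, and a point $\xi^\circ\in\mathsf U$ with $\xi^\circ\perp\mathsf W_1$.

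4. By nondegeneracy, the annihilator of $\mathsf W_1$ in $\mathsf U_0$ is $\mathsf U_1$. Hence $\xi^*-\xi^\circ\in\mathsf U_1$. The column player finds $\xi^*$ as the unique point of $\xi^\circ+\mathsf U_1$ with $\xi^*\perp\mathsf W_0$, and sends it.

The players now know $x^*=X\xi^*$ and $y^*=Y\zeta^*$ respectively. Apart from integers, the row and column players have received at most
$$k_R=(s-1-r)(n-s)+2n\qquad\text{and}\qquad k_C=r(n-s)+2n\tag{1}$$
real numbers. For fixed supports, these numbers are semialgebraic functions of $(X,Y,B)$.

## 5. The NoRegretMasked Protocol

We deliver the probes by mixing them into other strategies with small weights, as in the SafePlay routines of [6]. Time is divided into blocks $b=1,2,\dots$ of two rounds each. Let $\delta_b=(b+1)^{-2}$. We describe the row player; the column player is symmetric.

1. He obtains $\hat x_b$ from optimistic MWU with step size $1/4$. He plays $\bar x_b=(1-\delta_b)\hat x_b+\delta_bu_b$, where $u_b$ is a fresh uniformly random point of $\Delta_n$. He passes the observed vector $A\bar y_b$ to optimistic MWU.

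2. He plays $(1-\delta_b)\bar x_b+\delta_bx$, where $x$ is his next probe in MaskedExchange. From the two observations of the block, he recovers the payoff vector of his opponent's probe.

If the routine is abandoned, the blocks continue with a fixed probe. If it terminates, the players play $x^*$ and $y^*$ forever. A player switches permanently to MWU if an instruction cannot be carried out, or if his total regret exceeds $C_0\ln n$. Here $C_0$ is a sufficiently large absolute constant.

### 5.1. Bounding the Regret.

Suppose that both players are honest. On loss vectors $\ell_1,\ell_2,\dots$, with $\ell_0=0$, optimistic MWU with step size $\eta$ has total regret at most
$$\frac{\ln n}{\eta}+\eta\sum_{b\ge1}\|\ell_b-\ell_{b-1}\|_\infty^2-\frac1{4\eta}\sum_{b\ge2}\|\hat x_b-\hat x_{b-1}\|_1^2$$
at every horizon [21]. Let $G_R,G_C$ be the regrets of the two internal copies of this algorithm. Let $S_R,S_C$ be their sums of squared movements.

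For $b\ge2$ we have $\|A\bar y_b-A\bar y_{b-1}\|_\infty^2\le2\|\hat y_b-\hat y_{b-1}\|_1^2+32\delta_{b-1}^2$. Therefore
$$G_R\le4\ln n+O(1)+\tfrac12S_C-S_R,\qquad G_C\le4\ln n+O(1)+\tfrac12S_R-S_C.$$
Up to an error of $O(\sum_b\delta_b)=O(1)$, the sum $G_R+G_C$ is the number of blocks times the duality gap of the averages of $\hat x_b$ and $\hat y_b$. Thus $G_R+G_C\ge-O(1)$. Adding the two inequalities gives $S_R+S_C=O(\ln n)$, and hence $G_R,G_C\le O(\ln n)$.

The strategies played in block $b$ are within $4\delta_b$ of $\hat x_b$ and $\hat y_b$ in the $\ell_1$ norm. So the actual regrets are at most $2G_R+O(1)$ and $2G_C+O(1)$. Rounds played at equilibrium do not increase regret. The total regret is therefore $O(\ln n)$ at all times, and for large $C_0$ neither player ever switches.

Against an arbitrary opponent, the regret up to a switch is at most $\min\{2T,\,C_0\ln n+2\}$. Afterwards, MWU with decreasing step sizes adds $O(\sqrt{T\ln n})$ [4]. The total is $O(\sqrt{T\ln n})$.

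### 5.2. Bounding the Leakage.

In an honest execution, the routine almost surely terminates after a finite number $N$ of blocks. Let $M$ be the list of messages exchanged. It is a function of $(X,Y,B)$, and it determines $N$.

The triple $(X,Y,B)$ has a joint density. So, given $(X,B)$, the matrix $Y$ has a density on the $(n^2-n)$-dimensional affine space of matrices with unit column sums. This remains true after conditioning on the integers in $M$, since that list takes countably many values. The row player's own messages are determined by $(X,B)$ and the messages he receives. By (1) and Lemma 4(d),
$$\dim(Y\mid X,B,M)\ge n^2-n-k_R.\tag{2}$$

Put $\bar\zeta_b=Y^{-1}\bar y_b$. Then $A\bar y_b=X^{-\mathrm T}B\bar\zeta_b$ and $Ay^*=X^{-\mathrm T}B\zeta^*$. Hence the row player's view is equivalent to
$$\big(X,\ B,\ M,\ (u_b)_b,\ \bar\zeta_1,\dots,\bar\zeta_N\big).$$
The sequence $(u_b)_b$ is independent of $(X,Y,B)$, so appending it preserves (2).

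Given $(X,Y,B,(u_b)_b)$, the vector $(\bar\zeta_1,\dots,\bar\zeta_N)$ has a density on $H^N$, because each $\bar y_b$ contains fresh uniform noise. By Bayes' formula, observing this vector changes the posterior of $Y$ absolutely continuously. Lemma 4(a) now gives $\dim(Y\mid V_R)\ge n^2-n-k_R$.

Finally, $Y\mapsto X^{-\mathrm T}BY^{-1}$ is a diffeomorphism of the invertible matrices, so $K_R\le n+k_R$. Symmetrically, $K_C\le n+k_C$. Substituting $r=\lfloor\alpha(s-1)\rfloor$ in (1) completes the proof of Theorem 1.

## 6. Lower Bounds on Leakage

We now fix a convergent protocol and prove Theorem 2.

### 6.1. From Game Dynamics to Conversations.

Let $\Omega$ be the set of pairs $(P,Q)$ of invertible $n\times n$ matrices with $PQ\in(-1,1)^{n\times n}$. We will consider several laws for $(P,Q)$, each with a density on $\Omega$. Under each of them we run the protocol on $A=PQ$, with independent seeds. Define
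$$c_t=Qy_t,\qquad d_t=P^{\mathrm T}x_t.$$
The *transcript* $\Pi$ consists of all the vectors $c_t,d_t$ and all side messages.

The row player observes $Ay_t=Pc_t$. So each of his contributions to $\Pi$ is a function of $(P,\omega_R)$ and the earlier transcript. The same holds for the column player with $(Q,\omega_C)$. This gives the usual rectangle property.

**Lemma 6.** *Let $Z$ be a function of $(P,Q)$. If $P$ and $Q$ are independent given $Z$, then $(P,\omega_R)$ and $(Q,\omega_C)$ are independent given $(Z,\Pi)$.*

*Proof.* Suppose that $Z_1$ and $Z_2$ are independent given $V$, and that $m$ is a function of $(Z_1,V)$. The law of $Z_2$ given $(Z_1,V,m)$ is then its law given $V$. Hence $Z_1$ and $Z_2$ are independent given $(V,m)$. Applying this to one contribution at a time proves the claim for every finite prefix of $\Pi$. It passes to $\Pi$ by martingale convergence. □

The next lemma shows that handing out the factors does not change the leakage. A *box* is a product of bounded open intervals.

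**Lemma 7.** *Let $(P,Q)$ be uniform on a product of boxes contained in $\Omega$. Then, almost surely,*
$$K_R=n^2-\dim(Q\mid\Pi),\qquad K_C=n^2-\dim(P\mid\Pi).$$

*Proof.* First consider a different law: $A$ is uniform, $P$ is an independent Gaussian matrix, and $Q=P^{-1}A$. The pair $(P,V_R)$ and the triple $(P,\omega_R,\Pi)$ determine each other. By Lemma 4(b),
$$n^2-K_R=\dim(A\mid V_R)=\dim(A\mid P,V_R)=\dim(Q\mid P,\omega_R,\Pi).$$
This law has a positive density on $\Omega$. By Lemma 4(a), the identity $n^2-K_R=\dim(Q\mid P,\omega_R,\Pi)$ also holds under the uniform law on the product of boxes. Under that law, Lemma 6 with constant $Z$ allows us to drop $(P,\omega_R)$ from the conditioning.

For $K_C$, start instead from an independent Gaussian $Q$ and $P=AQ^{-1}$. □

### 6.2. The Correlation Created by the Equilibrium.

Let $p_i$ be the rows of $P$ and $q_j$ the columns of $Q$, all written as column vectors, so that $A_{ij}=p_i^{\mathrm T}q_j$. We work near a pair whose product is regular with supports $(I,J)$. Put
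$$c^*=Qy^*,\qquad d^*=P^{\mathrm T}x^*.$$
Fix $i_0\in I$ and $j_0\in J$. Let $U$ and $W$ be the $n\times(s-1)$ matrices with columns $p_i-p_{i_0}$, for $i\in I\setminus\{i_0\}$, and $q_j-q_{j_0}$, for $j\in J\setminus\{j_0\}$. Define
$$D(P,Q)=\det(U^{\mathrm T}W).$$
This is nonzero by Lemma 3. (An empty determinant equals $1$.)

Locally we can choose smooth matrices $\bar U(P)$ and $\bar W(Q)$ whose columns are orthonormal bases of the orthogonal complements of the column spaces of $U$ and $W$. Define the $\mathbb R^n$-valued maps
$$F(P,c,d)=\big(U^{\mathrm T}c,\ \bar U^{\mathrm T}(d-p_{i_0})\big),\qquad G(Q,c,d)=\big(W^{\mathrm T}d,\ \bar W^{\mathrm T}(c-q_{j_0})\big).$$
The equation $F=0$ says that the rows in $I$ have equal payoffs against $c$, and that $d$ lies in their affine hull. Both maps vanish at $(c^*,d^*)$. We prove the next three lemmas in Section 7.

**Lemma 8.** *Every pair in $\Omega$ with a regular product has a neighborhood $\mathcal P\times\mathcal Q\subseteq\Omega$, a product of boxes, with the following properties. All its games are regular with the same supports, $F$ and $G$ are smooth on it, and $D^{-2}$ is bounded on it. Under the law on $\mathcal P\times\mathcal Q$ with density proportional to $D^{-2}$, the matrices $P$ and $Q$ are independent given $(c^*,d^*)$.*

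**Lemma 9.** *At a pair with a regular product, and at $(c,d)=(c^*,d^*)$, the spaces $\ker\partial_PF$ and $\ker\partial_QG$ have dimension $n^2-n$. The bilinear form $\partial_P\partial_Q\ln|D|$ has rank at least $(s-1)(n-s)$ on their product.*

**Lemma 10.** *Let $\mu,\nu$ be probability measures on two boxes, and let $h$ be a $C^2$ function on their product. Suppose that $h(p,q)=f(p)+g(q)$ for $\mu\otimes\nu$-almost every $(p,q)$. Then for $\mu\otimes\nu$-almost every $(p,q)$ there are linear spaces $T_p,T_q$ such that:*

(i) *$\dim_p\mu\le\dim T_p$ and $\dim_q\nu\le\dim T_q$;*

(ii) *$\partial_p\partial_qh(p,q)$ vanishes on $T_p\times T_q$;*

(iii) *every $C^1$ map that vanishes $\mu$-almost everywhere has zero derivative at $p$ along $T_p$, and likewise for $\nu$ and $T_q$.*

### 6.3. Proof of Theorem 2.

Countably many of the neighborhoods in Lemma 8 cover almost all of $\Omega$. It therefore suffices to prove the inequalities when $(P,Q)$ is uniform on one of them.

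Since the protocol converges, there is a deterministic sequence of horizons along which the duality gap tends to $0$ almost surely. The equilibrium is unique, so along this sequence the averages of $(c_t,d_t)$ converge to $(c^*,d^*)$. Thus $(c^*,d^*)$ is almost surely a function of $\Pi$.

We now apply Lemma 6 to two laws. Under the uniform law, $P$ and $Q$ are independent. Hence their conditional law given $\Pi$ is a product measure $\mu\otimes\nu$.

Under the law with density proportional to $D^{-2}$, they are independent given $(c^*,d^*)$. Hence they are independent given $(c^*,d^*,\Pi)$, which carries the same information as $\Pi$. By Bayes' formula, their conditional law given $\Pi$ is now proportional to $D^{-2}\cdot(\mu\otimes\nu)$.

So, for almost every transcript, both $\mu\otimes\nu$ and $D^{-2}\cdot(\mu\otimes\nu)$ are product measures. The density of one product measure with respect to another is the product of the marginal densities. Consequently, there are functions $f,g$ such that
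$$\ln|D(P,Q)|=f(P)+g(Q)\qquad\text{for }\mu\otimes\nu\text{-almost every }(P,Q).$$

Fix such a transcript, and hence $(c^*,d^*)$, and apply Lemma 10. The maps $F(\cdot,c^*,d^*)$ and $G(\cdot,c^*,d^*)$ vanish almost everywhere for $\mu$ and $\nu$ respectively. Therefore $T_P\subseteq\ker\partial_PF$ and $T_Q\subseteq\ker\partial_QG$. By Lemmas 7 and 9 and part (i), this already gives $K_R,K_C\ge n$.

If a bilinear form vanishes on a product of two subspaces, its rank is at most the sum of their codimensions. Applying this inside the two kernels, Lemma 9 and part (ii) give
$$(s-1)(n-s)\le(n^2-n-\dim T_P)+(n^2-n-\dim T_Q)\le(K_C-n)+(K_R-n).$$
This is the main inequality.

It remains to bound $s$ for a uniformly random game. We use a sign-symmetry argument of the kind used by Jonasson [10]. Fix $(I,J)$ with $|I|=|J|=s$. If these are the supports, then all entries of $A_{IJ}^{-1}\mathbf 1$ have the same sign. Negating a column of $A_{IJ}$ negates the corresponding entry, so this event has probability $2^{1-s}$.

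Condition on $A_{IJ}$, which determines the candidate $(x^*,y^*,v)$. If $v>0$, each of the other $n-s$ rows must satisfy $(Ay^*)_i>0$. If $v<0$, each of the other $n-s$ columns must satisfy $(A^{\mathrm T}x^*)_j<0$. In either case the probability is $2^{-(n-s)}$. Thus each pair $(I,J)$ has probability at most $2^{1-n}$.

The binary entropy of $0.1$ is below $0.47$, so at most $2^{1+0.94n}$ pairs have $s\notin[0.1n,0.9n]$. With probability at least $1-2^{2-0.06n}$, we conclude that $K_R+K_C\ge s(n-s)\ge0.09n^2$. □

## 7. Detailed Proofs of the Lower Bound Lemmas

### 7.1. The Rank Computation.

*Proof of Lemma 9.* Translating all $p_i$, $i\in I$, by a vector $z$ leaves $U$ unchanged. We may take $\bar U$ to depend only on $U$, so this changes $F$ by $(0,-\bar U^{\mathrm T}z)$. Moving a single $p_i$ with $i\in I\setminus\{i_0\}$ in the direction $c^*\ne0$ changes exactly one coordinate of the first block of $F$. Hence $\partial_PF$ has rank $n$. The same holds for $\partial_QG$.

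Let $E$ be the orthogonal complement of $\mathrm{span}\{q_j:j\in J\}$, and let $E'$ be that of $\mathrm{span}\{p_i:i\in I\}$. Both have dimension $n-s$. The inner product is nondegenerate on $E\times E'$. Indeed, a vector of $E$ orthogonal to $E'$ is a combination of the $p_i$, $i\in I$, that is orthogonal to every $q_j$, $j\in J$. It vanishes because $A_{IJ}$ is invertible.

Consider directions $\dot P$ with
$$\dot p_i\in E\ \ (i\in I),\qquad\dot p_i=0\ \ (i\notin I),\qquad\sum_ix_i^*\dot p_i=0.$$
Along $P+\epsilon\dot P$, the numbers $p_i^{\mathrm T}c^*$ and the vector $\sum_ix_i^*p_i=d^*$ stay fixed. So $F$ stays zero, and $\dot P\in\ker\partial_PF$.

The induced variation $\dot U$ can be any matrix with columns in $E$: prescribe the differences $\dot p_i-\dot p_{i_0}$, and then add a common vector of $E$ to make the weighted mean zero. Symmetrically, $\ker\partial_QG$ contains directions inducing any $\dot W$ with columns in $E'$.

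For these directions $\dot U^{\mathrm T}W=0$ and $U^{\mathrm T}\dot W=0$, so
$$(U+\epsilon\dot U)^{\mathrm T}(W+\epsilon'\dot W)=U^{\mathrm T}W+\epsilon\epsilon'\,\dot U^{\mathrm T}\dot W.$$
The mixed derivative of $\ln|D|$ is therefore $\mathrm{tr}\big((U^{\mathrm T}W)^{-1}\dot U^{\mathrm T}\dot W\big)$. After the invertible substitution $Z=\dot U(U^{\mathrm T}W)^{-\mathrm T}$, it becomes $\mathrm{tr}(Z^{\mathrm T}\dot W)$. This is a direct sum of $s-1$ copies of the inner product on $E\times E'$, and has rank $(s-1)(n-s)$. □

### 7.2. The Jacobian.

*Proof of Lemma 8.* The system $F=G=0$ is affine in $(c,d)$. Its equations for $c$ have matrix $[U,\bar W]^{\mathrm T}$, and its equations for $d$ have matrix $[W,\bar U]^{\mathrm T}$. We have
$$[U,\bar W]^{\mathrm T}[W,\bar W]=\begin{pmatrix}U^{\mathrm T}W&U^{\mathrm T}\bar W\\0&\mathrm{Id}\end{pmatrix},\qquad|\det[W,\bar W]|=\sqrt{\det(W^{\mathrm T}W)}.$$
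Together with the symmetric identities, this gives
$$\left|\det\frac{\partial(F,G)}{\partial(c,d)}\right|=\frac{D(P,Q)^2}{\sqrt{\det(U^{\mathrm T}U)}\,\sqrt{\det(W^{\mathrm T}W)}}.\tag{3}$$
In particular, $(c^*,d^*)$ is the only solution of the system, and it depends smoothly on $(P,Q)$.

By Lemma 9, we can split the entries of $P$ as $(P',P'')$, with $P''\in\mathbb R^n$, so that $\partial F/\partial P''$ is invertible at the given pair. Split $Q=(Q',Q'')$ likewise. By the implicit function theorem, there are neighborhoods $\mathcal P_0$, $\mathcal Q_0$ and $\mathcal N$ of the given values of $P$, $Q$ and $(c^*,d^*)$ on which these partial derivatives are invertible and
$$F=0\iff P''=\phi(P',c,d),\qquad G=0\iff Q''=\psi(Q',c,d),$$
for smooth maps $\phi,\psi$.

Choose boxes $\mathcal P\subseteq\mathcal P_0$ and $\mathcal Q\subseteq\mathcal Q_0$ around the given pair. Take them small enough that the regularity, smoothness and boundedness claims hold, and that $(c^*,d^*)\in\mathcal N$ throughout. The map $(P,Q)\mapsto(P',Q',c^*,d^*)$ is then a diffeomorphism of $\mathcal P\times\mathcal Q$ onto the set where
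$$(c,d)\in\mathcal N,\qquad(P',\phi(P',c,d))\in\mathcal P,\qquad(Q',\psi(Q',c,d))\in\mathcal Q.\tag{4}$$
By implicit differentiation, the absolute Jacobian of its inverse is
$$\left|\det\frac{\partial(\phi,\psi)}{\partial(c,d)}\right|=\left|\det\frac{\partial(F,G)}{\partial(c,d)}\right|\cdot\left|\det\frac{\partial F}{\partial P''}\right|^{-1}\left|\det\frac{\partial G}{\partial Q''}\right|^{-1}.$$

By (3), this is $D^2$ times a function of $(P',c,d)$ times a function of $(Q',c,d)$. The indicator of (4) is also a product of two such functions. Weighting by $D^{-2}$ cancels the only factor that involves both $P'$ and $Q'$. Under the weighted law, $P'$ and $Q'$ are therefore independent given $(c^*,d^*)$. Given $(c^*,d^*)$, the matrix $P$ is a function of $P'$ and $Q$ is a function of $Q'$. The claim follows. □

### 7.3. Measures on Which a Function Splits.

*Proof of Lemma 10.* Let $S$ and $S'$ be the supports of $\mu$ and $\nu$ within their boxes. For almost every quadruple,
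$$h(p,q)-h(p',q)-h(p,q')+h(p',q')=0.\tag{5}$$
By continuity, (5) holds for all $p,p'\in S$ and $q,q'\in S'$.

Call a unit vector a *secant direction* at $p\in S$ if it is a limit of $(p_k-p_k')/\|p_k-p_k'\|$, where $p_k\ne p_k'$ lie in $S$ and both tend to $p$. Let $T_p$ be the span of these directions. Define $T_q$ from $S'$ in the same way.

A $C^1$ map that vanishes $\mu$-almost everywhere vanishes on $S$. Its difference quotients along these secants are then zero, which proves (iii).

For (ii), take sequences defining secant directions $u$ at $p$ and $w$ at $q$. The left side of (5) at $(p_k,p_k',q_k,q_k')$ is the average of
$$(p_k-p_k')^{\mathrm T}\,\partial_p\partial_qh\,(q_k-q_k')$$
over the product of the two segments. Dividing by their lengths and letting $k\to\infty$ gives $u^{\mathrm T}\partial_p\partial_qh(p,q)\,w=0$. Bilinearity proves (ii).

For (i), let $\pi$ be the orthogonal projection onto $T_p$. All points $z,z'\in S$ in some neighborhood of $p$ satisfy $\|\pi(z-z')\|\ge\frac12\|z-z'\|$. Otherwise some secant direction $u\in T_p$ would have $\|\pi u\|\le\frac12$, which is impossible for a unit vector of $T_p$. Hence, near $p$, the set $S$ is a Lipschitz image of a subset of $T_p$.

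For each integer $k$, countably many such neighborhoods cover $\{p\in S:\dim T_p=k\}$. By Lemma 4(c), $\dim_p\mu\le k$ at almost every point of this set. The same argument applies to $\nu$. □

**Remark 11.** *Consider $n\times m$ games with $n>m$, and measure leakage from $nm$. Suppose that the row player's view includes the column space of $A$, as it does whenever the strategies $y_t$ span $\mathbb R^m$. The proof then applies with $P\in\mathbb R^{n\times m}$ of rank $m$, with $Q\in\mathbb R^{m\times m}$ invertible, and with $c_t,d_t\in\mathbb R^m$. Regularity now requires $A$ to have rank $m$, and in Lemma 7 the matrix $P$ is drawn as a random basis of the column space. The resulting bound is*
$$K_R+K_C\ge m(n-m)+2m+(s-1)(m-s),$$
*where the first term accounts for the column space.*
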